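# On the Speed of the Scaling Path: Sharp Lipschitz Bounds and Jumps in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling path of Neumayer, Chizat, and Unser regularizes an infinite-width 2-layer ReLU network by its Wasserstein distance to an initialization of scale $\alpha$. For each fixed data set, this path is known to be continuous in $\alpha$. In this paper, we determine how far this continuity can be made uniform. For Gaussian or spherical initialization in input dimension $d$, we show that the path is locally Lipschitz in $\log\alpha$, with a constant that depends on the data only through the optimal value at $\alpha=0$. The constant is of order $\sqrt d$ for interpolation and hard-margin classification, and of order $d$ for general convex losses. Both orders are optimal. In particular, we construct $4d-4$ samples on which, as $d\to\infty$, the path jumps at a prescribed scale. The jump takes place in a window of width $d^{-1/2}$, and we compute its profile. We also prove that the regularizer is strongly convex on its sublevel sets for the uniform norm, with a modulus of the optimal order $1/d$.

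## 1 Introduction

The predictor learned by a wide neural network (NN) depends on the size of its initial weights. Large weights lead to a kernel method [5, 8], whereas small weights are associated with the sparse predictors of the rich regime [2, 14]. Much less is known about the scales in between. A basic question is whether the predictor changes gradually with the scale or whether it can change abruptly.

Let us consider the neurons $\phi(\mathbf v,\mathbf x)=a(\mathbf b^T\mathbf x)^+$ with $\mathbf v=(a,\mathbf b)\in\mathbb R\times\mathbb R^d=\mathbb R^p$. A measure $\mu\in\mathcal P_2(\mathbb R^p)$ defines the infinite-width NN $\phi[\mu]=\int\phi(\mathbf v,\cdot)\,\mathrm d\mu(\mathbf v)$. Given samples $(\mathbf x_k,y_k)$, $k=1,\dots,n$, we write $\mathcal L(f)=\sum_kL(f(\mathbf x_k),y_k)$. Here, each $L(\cdot,y_k)$ is convex and lower-semicontinuous with values in $[0,\infty]$, and $\mathcal L$ is finite for at least one NN.

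**Scaling Path.** Let $\gamma_\alpha$ be the centered Gaussian measure on $\mathbb R^p$ with covariance $(\alpha^2/p)\,\mathrm{Id}$. Neumayer, Chizat, and Unser [11] introduced the *complexity measure*
$$N_\alpha(f)=\inf\bigl\{W_2^2(\mu,\gamma_\alpha):\phi[\mu]=f\bigr\}\tag{1}$$
and, for fixed $\lambda>0$, the *scaling path*
$$f_\alpha=\operatorname*{arg\,min}_f\ \mathcal L(f)+\lambda(1+\alpha^2)N_\alpha(f).\tag{2}$$
By [11, Prop. 2.4], neither object changes if $\gamma_\alpha$ is replaced by the uniform distribution on the sphere of radius $\alpha$. We call (2) *constrained* if $L$ only takes the values $0$ and $\infty$. This covers interpolation, $f(\mathbf x_k)=y_k$, and hard-margin classification, $y_kf(\mathbf x_k)\ge1$.

The main result of [11] is that $f_\alpha$ moves continuously from the rich regime to the kernel regime. Its proof rests on $\Gamma$-convergence for a fixed data set and provides no modulus of continuity. Hence, it does not decide whether the path becomes arbitrarily steep when $n$ or $d$ grows.

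**Speed of the Scaling Path.** We show that the number of samples and their positions matter only through the optimal value $B$ of the rich regime. For every constrained problem and all $0<\alpha<\beta$, it holds that
$$\sup_{\|\mathbf x\|\le1}|f_\beta(\mathbf x)-f_\alpha(\mathbf x)|\le C\sqrt p\,\Bigl(B+\frac{\beta^2}{p}\Bigr)\log\frac\beta\alpha,\tag{3}$$
where $C$ is an absolute constant. For general losses, a similar bound holds with $p$ in place of $\sqrt p$. We need no assumption on the conditioning of a kernel matrix or on the uniqueness of the rich solution. By comparison, the stability results of [6] for the rich regime concern a fixed data set that satisfies non-degeneracy conditions. To our knowledge, (3) is the first modulus of continuity for the scaling path that is uniform over the data.

**Jumps of the Scaling Path.** Our main example shows that the dimension cannot be removed from (3). For any $\alpha_*>0$, we give an explicit data set with $B\le8$ such that, as $d\to\infty$,
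$$f_\alpha(x_1,x_2,\mathbf 0)\longrightarrow\begin{cases}|x_1|&\text{if }\alpha<\alpha_*,\\ |x_2|&\text{if }\alpha>\alpha_*.\end{cases}$$
The transition occurs within a window of width $d^{-1/2}$, which is the narrowest that (3) allows. With the hinge loss, we obtain a window of width $d^{-1}$. Thus, the continuity theorem of [11] can be made uniform in $n$, but not in $d$.

First-order transitions of 2-layer NNs have been derived by the methods of statistical physics for Langevin training [13]. The one found here is of a different nature, as it concerns the unique minimizer of a strictly convex problem.

**Outline.** In Section 2, we bound the curvature of the functional that is dual to $N_\alpha$ and deduce that $N_\alpha$ is strongly convex. This leads to the Lipschitz bounds of Section 3. In Section 4, we construct the example and show that the dependence on the dimension is optimal in all these results. We conclude in Section 5.

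## 2 Strong Convexity of the Complexity Measure

| Symbol | Meaning |
|---|---|
| $\mathrm{Net}$ | the vector space of all NNs $\phi[\mu]$, $\mu\in\mathcal P_2(\mathbb R^p)$ |
| $\Vert f\Vert_\infty$ | supremum norm on the unit ball of $\mathbb R^d$ |
| $\mathcal G$ | continuous, positively 2-homogeneous functions on $\mathbb R^p$ |
| $\phi_{\mathbf x}$ | the function $\phi(\cdot,\mathbf x)\in\mathcal G$ |
| $\mathbf w$, $\mathbb E$ | a standard Gaussian vector in $\mathbb R^p$ and the expectation over it |
| $\sigma$, $\Lambda$ | $\alpha/\sqrt p$ and $\lambda(1+\alpha^2)$ |
| $C$ | an absolute constant that may change from line to line |

*Table 1: Notation.*

Our notation is collected in Table 1. We use two facts from [11]. For $\alpha>0$, the infimum in (1) is attained [11, Lem. 2.5]. Further, $N_\alpha$ is convex and lower-semicontinuous under pointwise convergence [11, Lem. 2.6].

### 2.1 Dual Formulation

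For $g\in\mathcal G$, we define
$$\psi_g(\mathbf w)=\sup_{\mathbf v}\Bigl\{\mathbf v^T\mathbf w+g(\mathbf v)-\tfrac12\|\mathbf v\|^2\Bigr\},\qquad\Psi(g)=\mathbb E\,\psi_g(\mathbf w).\tag{4}$$
The functional $\Psi$ is convex and, by Fatou's lemma, lower-semicontinuous. It is finite exactly when $\max_{\mathbb S^{p-1}}g<1/2$, in which case we call $g$ *admissible*.

Let $g$ be admissible. Maximizing first over $\|\mathbf v\|$ gives $\psi_g=h_g^2/2$, where $h_g$ is the support function of the compact set $K_g=\{\mathbf v:\|\mathbf v\|^2-2g(\mathbf v)\le1\}$. For almost every $\mathbf w$, the maximizer in (4) is unique and equals $T_g=\nabla\psi_g=h_g\nabla h_g$. We set
$$M_g=\mathbb E\|T_g-\mathbf w\|^2,\qquad\langle\varphi\rangle_g=\mathbb E\,\varphi(T_g)\quad\text{for }\varphi\in\mathcal G.$$
Homogeneity and the Cauchy–Schwarz inequality yield
$$T_g^T\mathbf w=2\psi_g,\qquad\|T_g\|\le\frac{\|\mathbf w\|}{1-2\max_{\mathbb S^{p-1}}g},\qquad\Psi(g)\le\frac{p+\sqrt{pM_g}}2.\tag{5}$$
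By the envelope theorem and dominated convergence, the derivative of $\Psi$ at $g$ in the direction $\varphi$ is $\langle\varphi\rangle_g$. In particular,
$$\Psi(g')\ge\Psi(g)+\langle g'-g\rangle_g\qquad\text{for all }g'\in\mathcal G.\tag{6}$$
A differentiable convex function of finitely many variables is continuously differentiable. Hence, $\langle\varphi\rangle_g$ and $M_g=\langle\|\cdot\|^2\rangle_g-4\Psi(g)+p$ are continuous when $g$ ranges over the admissible part of a finite-dimensional subspace.

Next, we integrate $\|\mathbf v-\mathbf w\|^2\ge\|\mathbf w\|^2+2g(\mathbf v)-2\psi_g(\mathbf w)$ along an optimal coupling $(\sigma\mathbf v,\sigma\mathbf w)$ of $\mu$ and $\gamma_\alpha$. This gives
$$W_2^2(\mu,\gamma_\alpha)\ge\alpha^2+2\int g\,\mathrm d\mu-2\sigma^2\Psi(g).\tag{7}$$
Equality holds if and only if $\mu$ is the law $\mu_g$ of $\sigma T_g$, and both sides then equal $\sigma^2M_g$.

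For $\mathbf c\in\mathbb R^n$, let $g_{\mathbf c}=\sum_kc_k\phi_{\mathbf x_k}$. We also write $f|_X=(f(\mathbf x_k))_k$. If $g=g_{\mathbf c}$ is admissible and $f=\phi[\mu_g]$, then (7) implies that
$$N_\alpha(f)=\sigma^2M_g,\qquad N_\alpha(f')\ge N_\alpha(f)+2\mathbf c^T(f'-f)|_X\quad\text{for all }f'\in\mathrm{Net}.\tag{8}$$

**Proposition 2.1 (Optimality condition).** *For every $\alpha>0$, there is an admissible $g=g_{\mathbf c}$ such that $f=\phi[\mu_g]$ satisfies*
$$\mathcal L(f')\ge\mathcal L(f)-2\Lambda\,\mathbf c^T(f'-f)|_X\qquad\text{for all }f'\in\mathrm{Net}.\tag{9}$$
*For every such $g$, the NN $f$ is the unique minimizer $f_\alpha$ of (2).*

*Proof.* The set $\mathcal V=\{f|_X:f\in\mathrm{Net}\}$ is a subspace of $\mathbb R^n$. Since $g_{\mathbf c}$ is odd in $a$, the map $\mathbf c\mapsto\max_{\mathbb S^{p-1}}g_{\mathbf c}$ is a norm on $\mathcal V$. Hence, $\Phi(\mathbf c)=\Psi(g_{\mathbf c})$ is a closed convex function on $\mathcal V$ whose domain is a bounded open neighborhood of $\mathbf 0$. Its conjugate $\Phi^*$ is therefore finite and coercive.

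Regarding $\mathcal L$ as a function on $\mathcal V$, we can pick a minimizer $\mathbf z$ of $\mathcal L(\mathbf z)+2\Lambda\sigma^2\Phi^*(\mathbf z/\sigma^2)$. The sum rule [12, Thm. 23.8] provides $\mathbf c\in\partial\Phi^*(\mathbf z/\sigma^2)$ with $-2\Lambda\mathbf c\in\partial\mathcal L(\mathbf z)$. The first inclusion means that $\mathbf z=\sigma^2\nabla\Phi(\mathbf c)=\phi[\mu_g]|_X$, and the second one is (9).

Conversely, (7) and (9) show that $\mu_g$ is the unique minimizer of $\mathcal L(\phi[\mu])+\Lambda W_2^2(\mu,\gamma_\alpha)$. As the infimum in (1) is attained, the claim follows. $\square$

### 2.2 Curvature of the Dual Functional

Let $P\neq0$ be an orthogonal projection on $\mathbb R^p$. We consider the functions $\varphi\in\mathcal G$ that satisfy
$$|\varphi(\mathbf v)-\varphi(\mathbf v')|\le\tfrac12\bigl(\|P\mathbf v\|+\|P\mathbf v'\|\bigr)\|P(\mathbf v-\mathbf v')\|.\tag{10}$$
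This holds for $\varphi_0=\|\cdot\|^2/2$ with $P=\mathrm{Id}$. It also holds for $\phi_{\mathbf x}$, $\|\mathbf x\|\le1$, with the projection onto the span of $(1,\mathbf 0)$ and $(0,\mathbf x)$, which has rank at most $2$. To see this, we apply the Cauchy–Schwarz inequality to $2(as-a's')=(a+a')(s-s')+(s+s')(a-a')$ with $s=(\mathbf b^T\mathbf x)^+$.

The map $T_g$ is in general discontinuous, so individual neurons can jump when $g$ is perturbed. The next lemma controls the total effect of these jumps.

**Lemma 2.2 (Linear response).** *Let $\varphi$ satisfy (10), and let $g_s=g+s\varphi$ be admissible for $s\in[0,t]$. Then,*
$$\langle\varphi\rangle_{g_t}-\langle\varphi\rangle_g\le\int_0^t\mathbb E\bigl[\|PT_{g_s}\|^2\,\mathbf w^TPT_{g_s}\bigr]\,\mathrm ds.\tag{11}$$

*Proof.* Let $Z(\mathbf v)=\|P\mathbf v\|^2P\mathbf v$. With $\mathbf u=P\mathbf v$ and $\mathbf u'=P\mathbf v'$, we get from (10) that
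$$\bigl(Z(\mathbf v)-Z(\mathbf v')\bigr)^T(\mathbf v-\mathbf v')=\frac{\|\mathbf u\|^2+\|\mathbf u'\|^2}2\|\mathbf u-\mathbf u'\|^2+\frac{(\|\mathbf u\|^2-\|\mathbf u'\|^2)^2}2\ge\bigl(\varphi(\mathbf v)-\varphi(\mathbf v')\bigr)^2.$$

For $\epsilon\in(0,1]$, let $\pi_s$ be the probability measure with density proportional to $\exp\bigl((\mathbf v^T\mathbf w+g_s(\mathbf v)-\varphi_0(\mathbf v))/\epsilon\bigr)$. Uniformly in $s$, the function $\varphi_0-g_s$ lies between two positive multiples of $\|\mathbf v\|^2$. After rescaling $\mathbf v$ and $\mathbf w$ by $\sqrt\epsilon$, this shows that the $k$th moment of $\pi_s$ is $O((1+\|\mathbf w\|)^k)$, uniformly in $s$ and $\epsilon$.

Differentiating under the integral, we obtain
$$\begin{aligned}\partial_s\int\varphi\,\mathrm d\pi_s&=\frac1{2\epsilon}\iint\bigl(\varphi(\mathbf v)-\varphi(\mathbf v')\bigr)^2\,\mathrm d\pi_s\,\mathrm d\pi_s\\&\le\frac1{2\epsilon}\iint\bigl(Z(\mathbf v)-Z(\mathbf v')\bigr)^T(\mathbf v-\mathbf v')\,\mathrm d\pi_s\,\mathrm d\pi_s=\operatorname{div}_{\mathbf w}\int Z\,\mathrm d\pi_s.\end{aligned}$$
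Gaussian integration by parts then gives
$$\mathbb E\int\varphi\,\mathrm d\pi_t-\mathbb E\int\varphi\,\mathrm d\pi_0\le\int_0^t\mathbb E\Bigl[\mathbf w^T\int Z\,\mathrm d\pi_s\Bigr]\mathrm ds.$$
As $\epsilon\to0$, the measure $\pi_s$ concentrates at $T_{g_s}(\mathbf w)$ whenever the maximizer in (4) is unique. The moment bounds and dominated convergence yield (11). $\square$

The right-hand side of (11) is a third moment of $T_g$, whereas $N_\alpha$ only controls second moments. Homogeneity closes this gap without any logarithmic loss.

**Lemma 2.3 (Third moment).** *For every admissible $g$, it holds that*
$$\mathbb E\bigl[\|PT_g\|^2\,\mathbf w^TPT_g\bigr]\le C\,\Psi(g)\,(\operatorname{rank}P+M_g).$$

*Proof.* We drop the index $g$ and set $H^2=\mathbb E h^2=2\Psi$. Let $R\boldsymbol\theta$, with $\|\boldsymbol\theta\|=1$, be a point of $K$ with maximal norm. Then, $h$ is $R$-Lipschitz and $h(\mathbf w)\ge R(\boldsymbol\theta^T\mathbf w)^+$, which implies that $R^2\le2H^2$. By Jensen's inequality, $\mathbb Eh(P'\mathbf w)\le H$ for every orthogonal projection $P'$.

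Let $\bar h=\max(h(\mathbf w),h(P\mathbf w))$. Since $\nabla h$ takes its values in the convex hull of $K$, we have that $\|T\|\le R\bar h$ and $\mathbf w^TPT\le\bar h^2$. Gaussian concentration [3, Thm. 5.6] gives $\mathbb P(\bar h>H+t)\le2e^{-t^2/(2R^2)}$ and, hence, $\mathbb E\bar h^8\le CH^8$. We split the expectation at $\bar h=9H$ and apply the Cauchy–Schwarz inequality to the upper part. This yields
$$\mathbb E\bigl[\|PT\|^2\mathbf w^TPT\bigr]\le81H^2\,\mathbb E\|PT\|^2+CR^2H^4e^{-16H^2/R^2}.\tag{12}$$

To absorb the last term, we write $\mathbf w=\mathbf w^\perp+r\boldsymbol\theta$ with $r=\boldsymbol\theta^T\mathbf w$. The events $h(\mathbf w^\perp)\le2H$ and $r\ge4H/R$ are independent. Their probabilities are at least $1/2$ and $e^{-16H^2/R^2}/C$, respectively. If both occur, then $h(\mathbf w)\ge Rr\ge4H$ and, by convexity,
$$\boldsymbol\theta^T\nabla h(\mathbf w)\ge\frac{h(\mathbf w)-h(\mathbf w^\perp)}r\ge\frac R2.$$
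In this case, $\boldsymbol\theta^TT\ge2HR$. Consequently, $R^2H^2e^{-16H^2/R^2}\le C\,\mathbb E(\boldsymbol\theta^TT)^2$. We conclude by inserting $\mathbb E\|PT\|^2\le2\operatorname{rank}P+2M$ and $\mathbb E(\boldsymbol\theta^TT)^2\le2+2M$ into (12). $\square$

**Proposition 2.4 (Smoothness).** *Let $g$ be admissible and let $\varphi$ satisfy (10). Then, for all sufficiently small $|t|$,*
$$\Psi(g+t\varphi)\le\Psi(g)+t\langle\varphi\rangle_g+Ct^2\,\Psi(g)\,(\operatorname{rank}P+M_g).\tag{13}$$

*Proof.* We apply Lemmas 2.2 and 2.3 to $\pm\varphi$ and integrate once more in $t$. The claim follows since $\Psi(g+s\varphi)$ and $M_{g+s\varphi}$ are continuous at $s=0$. $\square$

### 2.3 Implications for the Complexity Measure

It is shown in [11, Lem. 2.6] that $N_\alpha$ is strictly convex. We can now quantify this.

**Theorem 2.5 (Strong convexity).** *Let $\alpha>0$ and let $f,f'\in\mathrm{Net}$ satisfy $N_\alpha(f),N_\alpha(f')\le B$. Then,*
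$$N_\alpha\Bigl(\frac{f+f'}2\Bigr)\le\frac{N_\alpha(f)+N_\alpha(f')}2-\frac{\|f'-f\|_\infty^2}{C(\alpha^2+pB)(1+\sqrt B/\alpha)}.\tag{14}$$

*Proof.* Fix $\|\mathbf x\|\le1$ and a finite set $X$ that contains $\mathbf x$. Put $\delta=f'(\mathbf x)-f(\mathbf x)$. Let $\mathcal N(s)$ be the minimum of $N_\alpha$ over the NNs that agree with $f+s(f'-f)$ on $X$. This function is finite and convex on $\mathbb R$, and it is at most $B$ on $[0,1]$.

For $s\in(0,1)$, let $g=g_{\mathbf c}$ be given by Proposition 2.1 for this interpolation problem. By (8), $\sigma^2M_g\le B$. Together with (5), this gives $\sigma^2\Psi(g)(2+M_g)\le(\alpha^2+pB)(1+\sqrt B/\alpha)$. We now use (7) with $g+t\phi_{\mathbf x}$, followed by (13). For small $|t|$ and $D=C(\alpha^2+pB)(1+\sqrt B/\alpha)$, we get that
$$\mathcal N(s')\ge\mathcal N(s)+2(s'-s)\,\mathbf c^T(f'-f)|_X+2t(s'-s)\delta-Dt^2.$$

For $s'$ close to $s$, we may choose $t=(s'-s)\delta/D$. Hence, the continuous function $\mathcal N(s)-s^2\delta^2/D$ has a local supporting line at every point of $(0,1)$, so it is convex on $[0,1]$. It follows that
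$$\mathcal N(1/2)\le\frac{N_\alpha(f)+N_\alpha(f')}2-\frac{\delta^2}{4D}.$$

Finally, let $X$ increase to a countable dense subset of $\mathbb R^d$. The minimizers that define $\mathcal N(1/2)$ are Lipschitz with constant $(\alpha+\sqrt B)^2/2$. Thus, they converge pointwise to $(f+f')/2$, and lower-semicontinuity gives (14). $\square$

**Remark 2.6.** The closest earlier estimate that we know of is due to Carlier, Delalande, and Mérigot [4]. For compactly supported measures, they bound the convexity gap of the squared Wasserstein distance from below by a multiple of $W_2^6$, with a dimension-dependent constant. They rely on a lower bound for the curvature of the Kantorovich functional, while we rely on an upper bound. Two ideas in Lemma 2.2 come from elsewhere. Bounding the Hessian of a Gaussian-smoothed maximum by its trace and integrating by parts is a technique from online learning [1]. Entropic smoothing, which turns the Hessian of the Kantorovich functional into a variance, is used for example in [7].

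## 3 Lipschitz Continuity of the Scaling Path

We measure the size of a learning problem by the optimal value of its rich regime,
$$B=\inf_{\mu\in\mathcal P_2(\mathbb R^p)}\Bigl\{\frac1\lambda\mathcal L(\phi[\mu])+\int\|\mathbf v\|^2\,\mathrm d\mu(\mathbf v)\Bigr\}.\tag{15}$$
For a constrained problem, this is the smallest mean squared weight norm of a feasible NN.

**Lemma 3.1 (A priori bound).** *For all $\alpha>0$, it holds that $N_\alpha(f_\alpha)\le B$.*

*Proof.* Let $\mu^\epsilon$ be the image of $\mu$ under $\mathbf v\mapsto\mathbf v/\sqrt\epsilon$. Since $\phi[\gamma_\alpha]=0$, the measure $(1-\epsilon)\gamma_\alpha+\epsilon\mu^\epsilon$ represents $\phi[\mu]$. Its squared distance to $\gamma_\alpha$ is at most $\epsilon\alpha^2+\int\|\mathbf v\|^2\,\mathrm d\mu$. Letting $\epsilon\to0$, we get that $N_\alpha(\phi[\mu])\le\int\|\mathbf v\|^2\,\mathrm d\mu$. The claim follows by comparing $f_\alpha$ with $\phi[\mu]$ in (2). $\square$

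To compare two points of the path, let $g=g_{\mathbf c}$ and $g'=g_{\mathbf c'}$ be admissible. We set
$$\Delta(\varphi)=\langle\varphi\rangle_{g'}-\langle\varphi\rangle_g,\qquad S=\Delta(g'-g).$$

**Lemma 3.2 (Comparison).** *Let $\|\mathbf x\|\le1$. Then, $S\ge0$, $\langle g\rangle_g\ge0$, and*
$$\begin{aligned}t\,\Delta(\phi_{\mathbf x})&\le S+K_1t^2,&K_1&=C\,\Psi(g)(1+M_g),\\ t\,\Delta(g)&\le S+K_2t^2,&K_2&=C\,\Psi(g)(p+M_g),\\ t\,\langle g'-g\rangle_g&\le S+K_3t^2,&K_3&=\min\bigl(1+M_g,\Psi(g)\bigr).\end{aligned}\tag{16}$$
*The first two inequalities hold for $|t|\le t_0$, where $t_0>0$ does not depend on $g'$. The third one holds for $|t|\le1$.*

*Proof.* We have that $S=D+D'$, where
$$D=\Psi(g')-\Psi(g)-\langle g'-g\rangle_g,\qquad D'=\Psi(g)-\Psi(g')-\langle g-g'\rangle_{g'}.$$
Both terms are nonnegative by (6). Comparing $T_g$ with $\mathbf v=\mathbf w$ in (4) gives $g(T_g)\ge g(\mathbf w)$. As $g$ is odd in $a$, it follows that $\langle g\rangle_g\ge0$.

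For any $\varphi\in\mathcal G$, Inequality (6) at $g'$ yields
$$t\,\Delta(\varphi)\le D'+\Psi(g+t\varphi)-\Psi(g)-t\langle\varphi\rangle_g.$$
With (13) for $\varphi=\phi_{\mathbf x}$, this is the first inequality.

For the second one, it suffices to bound $\Psi(g+tg)$. Let $t'=t/(1+t)\le t$. Since $\varphi_0-(1+t)g=(1+t)(\varphi_0-g-t'\varphi_0)$, homogeneity gives $\Psi(g+tg)=(1-t')\Psi(g+t'\varphi_0)$. Further, (5) implies that $\langle\varphi_0\rangle_g-\Psi(g)=\langle g\rangle_g\ge0$. Applying (13) to $\varphi_0$, we get for small $|t|$ that
$$\Psi(g+tg)\le\Psi(g)+t'\langle g\rangle_g+K_2t^2\le\Psi(g)+t\langle g\rangle_g+K_2t^2.$$

For the third one, write $T_g=(a,\mathbf b)$ and consider the two points $\mathbf v=((1+t)a,\mathbf b)$ and $\mathbf v=\sqrt{1+t}\,T_g$. Both satisfy $(g'-g)(\mathbf v)=(1+t)(g'-g)(T_g)$. At the first point, the objective in (4) is a quadratic polynomial in $t$ that is maximal at $t=0$, so it equals $\psi_g-t^2a^2/2$. At the second point, it equals $\psi_g\,(1-(\sqrt{1+t}-1)^2)\ge\psi_g\,(1-t^2)$. Using these points as competitors for $\psi_{g'}$, we obtain
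$$D\ge t\langle g'-g\rangle_g-t^2\min\bigl(\mathbb Ea^2/2,\Psi(g)\bigr).$$
Since $\mathbb Ea^2/2\le1+M_g$, this completes the proof. $\square$

**Theorem 3.3 (Speed limit).** *Let $0<\alpha<\beta$. If (2) is constrained, then*
$$\|f_\beta-f_\alpha\|_\infty\le C\sqrt p\,\Bigl(B+\frac{\beta^2}p\Bigr)\log\frac\beta\alpha.\tag{17}$$
*For a general loss, it holds that*
$$\|f_\beta-f_\alpha\|_\infty\le C\,p\,(1+\sqrt B)(B+\beta^2)\log\frac\beta\alpha.\tag{18}$$

*Proof.* Fix $\|\mathbf x\|\le1$ and a scale $\alpha$. For the moment, let $\beta$ tend to $\alpha$ from either side. Let $g=g_{\mathbf c}$ and $g'=g_{\mathbf c'}$ be given by Proposition 2.1 at the scales $\alpha$ and $\beta$. Adding the two conditions (9) gives
$$\bigl(\mathbf c'-(1-\delta_1)\mathbf c\bigr)^T(f_\beta-f_\alpha)|_X\le0,\qquad\delta_1=1-\frac{1+\alpha^2}{1+\beta^2}.$$
In the constrained case, (9) does not depend on $\Lambda$, so we may take $\delta_1=0$ instead. With $\delta_2=1-\alpha^2/\beta^2$, division by $\beta^2/p$ leads to
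$$S+\delta_1\Delta(g)+\delta_2\langle g'-g\rangle_g+\delta_1\delta_2\langle g\rangle_g\le0.\tag{19}$$

The last term in (19) is nonnegative. We bound the two middle terms by (16) with $t=-4\delta_1$ and $t=-4\delta_2$, respectively. This gives $S\le S/2+4K_2\delta_1^2+4K_3\delta_2^2$, namely,
$$S\le8\bigl(K_2\delta_1^2+K_3\delta_2^2\bigr).\tag{20}$$
In particular, $S\to0$. Hence, we can optimize over $t$ in the first inequality of (16) and get that $|\Delta(\phi_{\mathbf x})|\le2\sqrt{K_1S}$.

Next, we estimate the constants, with $M=M_g$. By (5), $\Psi(g)\le p$ if $M\le p$, and $\Psi(g)^2\le pM$ otherwise. In both cases, $K_1K_3\le Cp(1+M)^2$. Further, $\sigma^2M\le B$ by Lemma 3.1, and so
$$\sigma^2\sqrt{K_1K_2}\le C\sigma^2\Psi(g)(p+M)\le Cp\,(1+\sqrt B/\alpha)(\alpha^2+B).$$

Now, observe that $f_\beta(\mathbf x)-f_\alpha(\mathbf x)=(\beta^2/p)\bigl(\Delta(\phi_{\mathbf x})+\delta_2\langle\phi_{\mathbf x}\rangle_g\bigr)$, where $|\langle\phi_{\mathbf x}\rangle_g|\le2+M$. Altogether,
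$$\limsup_{\beta\to\alpha}\frac{|f_\beta(\mathbf x)-f_\alpha(\mathbf x)|}{|\log(\beta/\alpha)|}\le C\sqrt p\Bigl(B+\frac{\alpha^2}p\Bigr)+\frac{C\alpha^2}{1+\alpha^2}\,p\Bigl(1+\frac{\sqrt B}\alpha\Bigr)(\alpha^2+B),$$
and the second term is absent in the constrained case. A function whose pointwise Lipschitz constant is bounded at every point of an interval is Lipschitz with the same bound. This proves (17) and (18). $\square$

In particular, for fixed $d$, all scaling paths with bounded $B$ form an equicontinuous family on compact subsets of $(0,\infty)$. No jump can emerge from an increase of the sample size alone.

## 4 A Jump in High Dimension

### 4.1 Construction

Let $d=m+2$ and $\ell=\sqrt{2/\pi}$. For $\kappa\in(0,1)$, we define
$$Y(\kappa)=\frac{\kappa}{\pi(1-\kappa^2)^2},\qquad\Gamma(\kappa)=\frac12+\frac{\kappa^2}{\pi(1-\kappa^2)}.\tag{21}$$
The function $Y$ increases from $0$ to $\infty$. Given $\alpha_*>0$, let $\kappa_*$ solve $\alpha_*^2Y(\kappa_*)=1$, and put $\rho=1+\kappa_*/\sqrt m$. Our data set consists of the $4m+4$ samples
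$$(\pm1,\pm\rho,\mathbf 0)\ \text{ with label }1,\qquad\bigl(0,\pm m^{-1/2},\pm m^{1/2}\mathbf e_j\bigr)\ \text{ with label }-1,\tag{22}$$
where $j=1,\dots,m$ and all signs are chosen independently. The four-neuron NN $(x_1,x_2,\tilde{\mathbf x})\mapsto|x_1|-|\mathbf 1^T\tilde{\mathbf x}|/\sqrt m$ interpolates (22). Hence, $B\le8$ for all the losses considered below.

The idea is that the positive samples can be fitted either by $|x_1|$ or by $|x_2|/\rho$. The second option is slightly cheaper, but it has a small effect on the negative samples that must be compensated. The price of this compensation falls as $\alpha$ grows, and the two options break even at $\alpha_*$.

We look for a solution of (9) with the coefficient $c/2$ on each positive sample and $-\kappa/(2m)$ on each negative one. Write $\mathbf b=(u_1,u_2,\mathbf z)$. Since $\sum_{\pm,\pm}(\pm s\pm t)^+=2\max(|s|,|t|)$, this choice gives $g(\mathbf v)=a\,\eta(\mathbf b)$ with
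$$\eta(\mathbf b)=c\max(|u_1|,\rho|u_2|)-\frac\kappa{\sqrt m}\sum_{j=1}^m\max\Bigl(|z_j|,\frac{|u_2|}m\Bigr).\tag{23}$$
With $\Gamma=\Gamma(\kappa)$, we introduce
$$\begin{gathered}c_1=c,\qquad c_2=c\rho-\frac\kappa{\sqrt m},\qquad s_i=\frac m2(1-c_i^2),\\ \tau_1=2\sqrt{\Gamma s_1},\qquad\tau_2=2\sqrt{\Gamma(s_2+1/2)}-\ell,\qquad\tau=\min(\tau_1,\tau_2).\end{gathered}\tag{24}$$

Fix a compact interval $I\subset(0,1)$. Let $\mathcal R$ be the set of $(c,\kappa)\in[1/2,1)\times I$ for which
$$\zeta=\frac{\Gamma\min(s_1,s_2)}{\log m}\in\bigl[\tfrac34,2\bigr].$$
For large $m$, the coordinates $(\zeta,\kappa)$ identify $\mathcal R$ with a rectangle, since $\zeta$ is strictly decreasing in $c$. All asymptotic statements below refer to $m\to\infty$ and are uniform on $\mathcal R$. Their constants may depend on $I$ and $\alpha_*$, and $\tilde O$ also hides powers of $\log m$. On $\mathcal R$, it holds that
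$$c_i=1-O(m^{-1/2}),\qquad\log m\lesssim s_i\lesssim\sqrt m,\qquad\tau^2/4=(\zeta+o(1))\log m.$$

For large $m$, (23) implies that
$$\eta(\mathbf b)\le\max(c_1|u_1|,c_2|u_2|),\qquad-\eta(\mathbf b)\le\frac{\kappa\|\mathbf z\|_1}{\sqrt m}-\frac{|u_1|+|u_2|}3,\tag{25}$$
where the second bound is an equality if $u_1=u_2=0$. Hence, $g$ is admissible, and $\|T_g\|\le m\|\mathbf w\|$ by (5).

### 4.2 Three Types of Neurons

Write $\mathbf w=(w_0,w_1,w_2,\boldsymbol\omega)$. Let $\Omega$ be the event that all coordinates of $\mathbf w$ are at most $\log m$ in absolute value, and that the empirical distribution function of the $|\omega_j|$ is uniformly within $m^{-1/2}\log m$ of its mean. By a union bound and the Dvoretzky–Kiefer–Wolfowitz inequality [10],
$$\mathbb P(\Omega^c)\le2pe^{-(\log m)^2/2}+2e^{-2(\log m)^2}.$$
Thus, $\Omega^c$ contributes less than any power of $1/m$ to the expectations below.

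Let $\Sigma=\|\boldsymbol\omega\|_1/\sqrt m$ and $e(r)=\mathbb E\bigl((|\omega_1|-r)^+\bigr)^2$. On $\Omega$, integration by parts gives, uniformly in $r\ge0$,
$$\Sigma=\ell\sqrt m+\tilde O(1),\qquad\sum_j\bigl((|\omega_j|-r)^+\bigr)^2=m\,e(r)+\tilde O(\sqrt m).\tag{26}$$
Finally, we set $\xi_i=c_iw_0+|w_i|$ for $i=1,2$, and $\varepsilon=(\log m)^{-3/4}$.

**Lemma 4.1 (Transport map).** *For large $m$ and up to a null set, $\Omega$ is the disjoint union of events $\Omega_0,\Omega_1,\Omega_2$ on which $T_g=(a,u_1,u_2,\mathbf z)$ has the following form.*

- *i) On $\Omega_0$, it holds that $u_1=u_2=0$, $a=-A$, and $|z_j|=|\omega_j|+\kappa A/\sqrt m$, where $A=(\kappa\Sigma-w_0)/(1-\kappa^2)$.*
- *ii) On $\Omega_1$, it holds that $u_2=0$ and $\mathbf z=\mathbf 0$. On $\Omega_2$, it holds that $u_1=w_1$ and $|z_j|\le|u_2|/m$. On $\Omega_i$, $i=1,2$, both $a$ and $|u_i|$ equal $(1+o(1))\,m\xi_i/(2s_i)$.*
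- *iii) For $i=1,2$, it holds that $\Omega_i\subset\{\xi_i>\tau_i-\varepsilon\}$ and $\Omega_0\subset\{\xi_i<\tau_i+\varepsilon\}$.*

*Proof.* Fix $\mathbf w\in\Omega$ such that $T_g$ is the unique maximizer of $J(\mathbf v)=a\,\eta(\mathbf b)-\|\mathbf v-\mathbf w\|^2/2$.

First, let $a\le0$, and bound $J$ from above by means of (25). The maximum of this bound over $\mathbf z$ is attained at $|z_j|=|\omega_j|+\kappa|a|/\sqrt m$ and equals
$$\frac{1-\kappa^2}2\bigl(A^2-(|a|-A)^2\bigr)-\frac{w_0^2}2-\sum_{i=1}^2\Bigl(\frac{|a||u_i|}3+\frac{(u_i-w_i)^2}2\Bigr).$$
Here, $A\asymp\sqrt m$ by (26). If $|a|\ge3\log m$, then $u_1=u_2=0$ is optimal. If $|a|<3\log m$, then we lose order $m$ in the first term and gain at most $(\log m)^2$ in the sum. As (25) is an equality for $u_1=u_2=0$, the maximum of $J$ over $a\le0$ is attained at the point described in i). Its value is
$$J_0=m(\Gamma-1/2)+\tilde O(\sqrt m).$$

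Next, let $a\ge0$. Then, $J=\max(J_1,J_2)$, where $J_i$ is obtained by keeping the $i$th entry of the first maximum in (23). Explicitly,
$$J_i=ac_i|u_i|-\frac{a\kappa}{\sqrt m}\Bigl(\mathbb 1_{i=1}|u_2|+\sum_j\bigl(|z_j|-|u_2|/m\bigr)^+\Bigr)-\frac{\|\mathbf v-\mathbf w\|^2}2.$$
We let $\Omega_0$ be the event that $a\le0$ at $T_g$, and $\Omega_i$ the event that $a>0$ and $J=J_i$ at $T_g$.

Dropping the middle term and maximizing over $u_i$ shows that $J_i\le2a\log m$. Therefore, only $a\ge m^{2/3}$ can compete with $J_0$, and then $a\kappa/\sqrt m>1+\log m$. In this range, the optimal $\mathbf z$ is $\boldsymbol\omega$ clipped to $[-|u_2|/m,|u_2|/m]$. Its cost $\frac12\sum_j((|\omega_j|-|u_2|/m)^+)^2$ is 1-Lipschitz in $u_2$ because $\|\boldsymbol\omega\|_1\le m$. Hence, $u_2=0$ is optimal for $J_1$. For $J_2$, the choice $u_1=w_1$ is optimal.

Now, fix $|u_i|=mr$ and maximize over $a\ge m^{2/3}$. The unconstrained maximizer $a=w_0+c_imr$ lies in this range whenever $r\ge(\log m)^{-2}$. By (26), the maximum of $J_i$ is thus at most $J_0+mG_i(r)+\tilde O(\sqrt m)$, with equality for $r\ge(\log m)^{-2}$. Here,
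$$G_i(r)=r\xi_i-s_ir^2-\Gamma+\mathbb 1_{i=2}\frac{1-e(r)}2.$$
We have that $e(0)=1$, $e'(0)=-2\ell$, and $e''(r)=2\mathbb P(|\omega_1|>r)$. With $\tilde s_1=s_1$, $\tilde s_2=s_2+1/2$, and $r_i=\sqrt{\Gamma/\tilde s_i}$, a Taylor expansion gives
$$G_i(r)=(\xi_i-\tau_i)r-\tilde s_i(r-r_i)^2+R_i(r),\qquad0\le R_i(r)\le\min(r^2,r^3).\tag{27}$$
Note that $m^{-1/4}\lesssim r_i\lesssim(\log m)^{-1/2}$.

Assume that $\xi_i\le\tau_i-\varepsilon$. If $|r-r_i|\le r_i/2$, then $G_i(r)\le-\varepsilon r+r^3\le-\varepsilon r_i/4$. Otherwise, $r\le3|r-r_i|$, and so $G_i(r)\le-(\tilde s_i-9)r_i^2/4\le-\Gamma/8$. In both cases, $mG_i$ dominates the error $\tilde O(\sqrt m)$, which gives $\mathbf w\notin\Omega_i$.

Assume instead that $\xi_i>\tau_i-\varepsilon$. Since $\xi_i\le2\log m$, we then have that $s_i\lesssim(\log m)^2$ and $r_i\gtrsim1/\log m$. If even $\xi_i\ge\tau_i+\varepsilon$, then $G_i(r_i)\ge\varepsilon r_i$, and so $\mathbf w\notin\Omega_0$. This proves iii).

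Finally, let $\mathbf w\in\Omega_i$. Since $G_i'(r)=\xi_i-2s_ir+O(1)$, the maximizer of $G_i$ is $(\xi_i+O(1))/(2s_i)\gtrsim1/\log m$. The value of $r$ at $T_g$ maximizes $G_i$ up to $\tilde O(m^{-1/2})$. As $G_i''\le-2s_i$, it lies within $\tilde O(m^{-1/4})$ of the maximizer. This proves ii), which also shows that $\Omega_1$ and $\Omega_2$ are disjoint. $\square$

The neurons of types 1 and 2 produce the functions $|x_1|$ and $|x_2|$. To describe their weights, we define
$$Q_i=\frac1{2p}\,\mathbb E\bigl[a|u_i|\,\mathbb 1_{\Omega_i}\bigr],\qquad\mathcal Q(y)=\frac{4\Gamma^2m}{\sqrt\pi\,y^3}e^{-y^2/4}.$$

**Lemma 4.2 (Outputs).** *It holds that*
$$Q_i=\mathcal Q(\tau_i)+o\bigl(\mathcal Q(\tau)\bigr),\qquad\mathcal Q(\tau)=m^{1-\zeta+o(1)}.\tag{28}$$
*The NN $f=\phi[\mu_g]$ at scale $\alpha$ is constant on each of the two classes in (22). For $|x_1|,|x_2|\le2$ and every negative sample $\mathbf x_k$,*
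$$f(x_1,x_2,\mathbf 0)=\alpha^2\bigl(Q_1|x_1|+Q_2|x_2|+O(m^{-2/3})\bigr),\tag{29}$$
$$f(\mathbf x_k)=-\alpha^2\bigl(Y(\kappa)-Q_2/\sqrt m+O(m^{-2/3})\bigr).\tag{30}$$

*Proof.* The variable $\xi_i$ is the larger of the two Gaussians $c_iw_0\pm w_i$, whose variance is $2-O(m^{-1/2})$. They both exceed $y>0$ with probability at most $e^{-y^2/2}$. Hence, $\mathbb P(\xi_i>y)\le2e^{-y^2/4}$ and, for $\sqrt{\log m}\le y\le5\sqrt{\log m}$,
$$\mathbb E\bigl[\xi_i^2\,\mathbb 1_{\xi_i>y}\bigr]=(1+o(1))\frac{2y}{\sqrt\pi}e^{-y^2/4}.$$
In this range, a shift of $y$ by $\varepsilon$ only changes the right-hand side by a factor $1+o(1)$. Further, $\xi_1+\xi_2$ is a maximum of four centered Gaussians of variance at most $6$. Thus, the event $\mathcal E=\{\min(\xi_1,\xi_2)>\tau-\varepsilon\}$ has probability at most $4e^{-(\tau-\varepsilon)^2/3}$.

By Lemma 4.1, $Q_i=(1+o(1))\,\frac m{8s_i^2}\,\mathbb E[\xi_i^2\mathbb 1_{\Omega_i}]$ and
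$$\bigl(\Omega\cap\{\xi_i\ge\tau_i+\varepsilon\}\bigr)\setminus\mathcal E\ \subset\ \Omega_i\ \subset\ \{\xi_i>\tau_i-\varepsilon\}.$$
Since $\xi_i/s_i=O(1)$ on $\Omega$, the event $\mathcal E$ contributes $O(m\,\mathbb P(\mathcal E))=o(\mathcal Q(\tau))$. If $\tau_i\le4\sqrt{\log m}$, then (28) follows from $s_i=(1+o(1))\tau_i^2/(4\Gamma)$. Otherwise, both $Q_i$ and $\mathcal Q(\tau_i)$ are $O(m^{-3})=o(\mathcal Q(\tau))$. We also record that $\mathbb P(\Omega_1\cup\Omega_2)\le m^{-3/4+o(1)}$.

The function $\eta$ is invariant under sign changes of the coordinates and under permutations of the $z_j$. The same is then true for $f$, which is therefore constant on each class. In particular, $f(\mathbf x)=\frac{\alpha^2}{2p}\mathbb E\bigl[a|\mathbf b^T\mathbf x|\bigr]$. Now, (29) follows from Lemma 4.1, because the coordinate $u_1=w_1$ on $\Omega_2$ contributes only $O(\mathbb P(\Omega_2)\log m)$.

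Averaging over the negative samples gives
$$f(\mathbf x_k)=\frac{\alpha^2}{2p}\,\mathbb E\Bigl[\frac a{\sqrt m}\sum_j\max\bigl(|z_j|,|u_2|/m\bigr)\Bigr].$$
The integrand equals $-A(\Sigma+\kappa A)$ on $\Omega_0$, zero on $\Omega_1$, and $a|u_2|/\sqrt m$ on $\Omega_2$. Since $\mathbb E\Sigma^2=\ell^2m+O(1)$, we have that
$$\frac1{2p}\,\mathbb E\bigl[A(\Sigma+\kappa A)\bigr]=\frac{\kappa(\mathbb E\Sigma^2+1)}{2p(1-\kappa^2)^2}=Y(\kappa)+O(1/m).$$
As $A(\Sigma+\kappa A)=O(m)$ on $\Omega$, restricting this expectation to $\Omega_0$ changes the result by $O(m^{-2/3})$. This proves (30). $\square$

### 4.3 The Transition

**Theorem 4.3 (Jump).** *Fix $\alpha_*>0$ and consider the interpolation problem or the hard-margin problem for the data (22). As $m\to\infty$, the following limits hold uniformly for $|x_1|,|x_2|\le1$.*

- *i) For fixed $\alpha>0$, the function $f_\alpha(x_1,x_2,\mathbf 0)$ tends to $|x_1|$ if $\alpha<\alpha_*$, and to $|x_2|$ if $\alpha>\alpha_*$.*
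- *ii) There are scales $\alpha_m\to\alpha_*$ such that, for every fixed $t\in\mathbb R$ and $\alpha=\alpha_me^{t/\sqrt m}$,*
$$f_\alpha(x_1,x_2,\mathbf 0)\to(1-q(t))\,|x_1|+q(t)\,|x_2|.$$
*Here, $q(t)\in(0,1)$ is the unique solution of*
$$\log\frac q{1-q}+\nu q=2\nu t,\qquad\nu=\frac{\Gamma(\kappa_*)Y(\kappa_*)}{Y'(\kappa_*)}.\tag{31}$$

*Proof.* Let $\alpha$ range over a compact subset of $(0,\infty)$. Choose $I$ such that $\alpha^2Y\le1/2$ at its left endpoint and $\alpha^2Y\ge2$ at its right endpoint. The margins $y_kf(\mathbf x_k)$ of the two classes are continuous functions on $\mathcal R$.

By (28) and (29), the margin of the positive class tends to $\infty$ on the side $\zeta=3/4$ and to $0$ on the side $\zeta=2$. By (28) and (30), the margin of the negative class is $\alpha^2Y(\kappa)+o(1)$. Hence, it is below $1$ on one of the two remaining sides and above $1$ on the other. The Poincaré–Miranda theorem [9] provides a point of $\mathcal R$ at which both margins equal $1$.

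At this point, $f$ interpolates (22), and every coefficient has the sign of its label. Thus, (9) holds for both problems, and $f=f_\alpha$. Let $q=\alpha^2Q_2$. Then, (29) gives $q=O(1)$ and $\alpha^2Q_1=1-q+O(m^{-1/2})$, so it only remains to determine $q$. From (30) and (24), we get that
$$\sqrt m\,\log\frac{Y(\kappa_*)}{Y(\kappa)}=2\sqrt m\,\log\frac\alpha{\alpha_*}-q+o(1),\qquad s_1-s_2=\frac{c_1+c_2}2\sqrt m\,(c\kappa_*-\kappa).\tag{32}$$

i) If $\alpha<\alpha_*$, then $\kappa-\kappa_*$ tends to a positive limit. Hence, $s_2\gtrsim\sqrt m$, and $Q_2=o(Q_1)$ by (28). If $\alpha>\alpha_*$, then $s_1\gtrsim\sqrt m$ and $Q_1=o(Q_2)$.

ii) We define $\alpha_m$ by
$$2\nu\sqrt m\,\log\frac{\alpha_m}{\alpha_*}=\frac{\Gamma(\kappa_*)}2-\frac{\ell^2}4-\ell\sqrt{\log m}.$$
By (32), $\sqrt m(\kappa_*-\kappa)$ and $s_1-s_2$ are $O(\sqrt{\log m})$. Therefore, both $s_i$ are of order $\log m$, which implies that $c_i=1-O(\log m/m)$ and $\tau_1-\tau_2=O(1)$. Inserting this into (32), we obtain
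$$\Gamma(s_1-s_2)=\nu\Bigl(2\sqrt m\,\log\frac\alpha{\alpha_*}-q\Bigr)+o(1).$$
By (24) and the choice of $\alpha_m$, it follows that
$$\frac{\tau_1^2-\tau_2^2}4=\Gamma\Bigl(s_1-s_2-\frac12\Bigr)+\frac{\ell\tau_2}2+\frac{\ell^2}4=\nu(2t-q)+\frac\ell2\bigl(\tau_2-2\sqrt{\log m}\bigr)+o(1).\tag{33}$$

Since $Q_1+Q_2\asymp1$, (28) gives $\mathcal Q(\tau)\asymp1$ and, hence, $\tau=2\sqrt{\log m}+o(1)$. Thus, (33) is bounded. This forces $\tau_1-\tau_2=o(1)$, so that also $\tau_2=2\sqrt{\log m}+o(1)$. Now, (28) and (33) yield
$$\log\frac q{1-q}=\frac{\tau_1^2-\tau_2^2}4+o(1)=\nu(2t-q)+o(1).$$
As the left-hand side of (31) is strictly increasing in $q$, we conclude that $q\to q(t)$. $\square$

**Remark 4.4.** It is assumed in [11] that the features of the samples are linearly independent. For the interpolation problem, this can be arranged by deleting redundant samples from (22). Indeed, every NN obeys the linear relations among the $\phi_{\mathbf x_k}$, so the feasible set and the path are unchanged.

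We can now show that none of the powers of $p$ in Theorems 2.5 and 3.3 can be lowered. Recall that $p=m+3$ and $B\le8$.

**Theorem 4.5 (Sharpness).** *The following statements hold for the data (22) and all sufficiently large $m$.*

- *i) For every fixed $\alpha_*\in(0,1]$, the interpolation and hard-margin paths admit scales $\alpha<\beta$ that tend to $\alpha_*$ and satisfy*
$$\log(\beta/\alpha)=15/\sqrt m,\qquad\|f_\beta-f_\alpha\|_\infty\ge1/2.$$
- *ii) For $\alpha_*=2$, $\lambda=1/2$, and the hinge loss $L(s,y)=(1-ys)^+$, there are scales $\alpha<\beta$ that tend to $1$ and satisfy*
$$\log(\beta/\alpha)\le3/m,\qquad\|f_\beta-f_\alpha\|_\infty\ge1/2.$$
- *iii) There are scales $\alpha\to1$ and NNs $f,f'$ with $N_\alpha(f),N_\alpha(f')\le8$ and $\|f'-f\|_\infty\ge1/3$ such that*
$$N_\alpha\Bigl(\frac{f+f'}2\Bigr)\ge\frac{N_\alpha(f)+N_\alpha(f')}2-\frac Cm.$$

*Proof.* i) For $\alpha_*\le1$, we have that $\kappa_*\ge1/3$, and so
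$$\nu=\frac{\kappa_*}{1+3\kappa_*^2}\cdot\frac{\pi(1-\kappa_*^2)+2\kappa_*^2}{2\pi}\ge\frac1{4\pi}.$$
By (31), $q(t)$ grows from $1/4$ to $3/4$ on an interval of length $\nu^{-1}\log3+1/4<15$. The claim follows from Theorem 4.3 ii) at the point $(0,1,\mathbf 0)$.

ii) Let $Y(\kappa_1)=1$, so that $\kappa_1>\kappa_*$, and put $\Gamma_1=\Gamma(\kappa_1)$. Define $\bar s$ by $\mathcal Q(2\sqrt{\Gamma_1\bar s})=1$, where $\mathcal Q$ is formed with $\Gamma_1$. Then, $\Gamma_1\bar s=(1+o(1))\log m$. For fixed $\vartheta>0$, we choose $c$ and then $\alpha$ such that
$$s_1=\bar s+\vartheta/\Gamma_1,\qquad c=1/\Lambda=2/(1+\alpha^2).$$
In particular, $\alpha=1+O(\log m/m)$.

If $I$ is a small neighborhood of $\kappa_1$, then $(c,\kappa)\in\mathcal R$ and $s_2\gtrsim\sqrt m$ for all $\kappa\in I$. Hence, $Q_2=0$ by Lemma 4.1 iii). By (30) and the intermediate-value theorem, there is $\kappa=\kappa_1+O(m^{-2/3})$ for which the negative class has margin $1$. By (28) and (29), it then holds that $f(x_1,x_2,\mathbf 0)\to e^{-\vartheta}|x_1|$. Thus, the margin of the positive class is below $1$.

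After multiplication by $2\Lambda y_k$, the coefficients equal $1$ on the positive class and $\Lambda\kappa/m\in[0,1]$ on the negative class. These are the subgradient conditions for the hinge loss, so (9) holds and $f=f_\alpha$.

We now take $\vartheta=1/4$ and $\vartheta=3/2$, for which $e^{-1/4}-e^{-3/2}>1/2$. Since $\mathrm ds_1/\mathrm d\log\alpha=(1+o(1))m$ and $\Gamma_1\ge1/2$, the logarithms of the two scales differ by at most $3/m$.

iii) Take $\alpha<\beta$ from i) with $\alpha_*=1$, and let $g,g'$ be the corresponding dual solutions. At the scale $\alpha$, they generate $f=f_\alpha$ and $f'=(\alpha/\beta)^2f_\beta$. By (8) and Lemma 3.1, both have complexity at most $8$. Further, $\|f_\beta\|_\infty$ is bounded, so that $\|f'-f\|_\infty\ge1/3$. Averaging the inequalities (8) at $f$ and at $f'$, we get that
$$N_\alpha\Bigl(\frac{f+f'}2\Bigr)\ge\frac{N_\alpha(f)+N_\alpha(f')}2-\frac{\sigma^2S}2.$$
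In the constrained case, (20) only uses the third inequality of (16) and is valid whenever $|\delta_2|\le1/4$. Hence, $\sigma^2S\le8(\sigma^2+8)\delta_2^2\le C/m$. $\square$

## 5 Conclusions

In this paper, we have determined the worst-case speed of the scaling path of 2-layer ReLU NNs with Gaussian or spherical initialization. At bounded scales and for a bounded optimal value of the rich regime, it is of order $\sqrt d$ for constrained problems and of order $d$ for general convex losses, regardless of the number of samples. The matching examples show that the path can become discontinuous in the high-dimensional limit. Our lower bounds concern the dependence on the dimension; we do not claim that the dependence on $B$ or on large scales is optimal. It remains open whether such jumps also occur for random data.
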